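\documentclass[conference]{IEEEtran}
\usepackage{mathtools, amsthm, amssymb, bm, microtype}
\usepackage[noadjust]{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Converse for Symmetrically Selfish Coded Caching With Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In selfish coded caching, each user requests files from its own file demand set (FDS) and stores nothing from outside that set. In the symmetric FDS structure, every file interests $\alpha$ of the $K$ users, and every group of $\alpha$ users shares the same number of files. For this structure, with at least $K$ files and with uncoded and selfish placement, Brunero and Elia proved a lower bound on the worst-case load by counting the occurrences of each subfile in a family of index coding bounds. In this work, we give a short and self-contained proof of their full bound that needs no such count. When the users are put in random order, each of the first $K-\alpha$ contributes the uncached part of one file, and the last $\alpha$ together contribute the load of a standard $\alpha$-user system. Separately, we show that the bound is achievable under the same assumptions.
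\end{abstract}

\section{Introduction}

Storing content at the users reduces the traffic that a network must carry at busy times. Maddah-Ali and Niesen (MAN)~\cite{MAN} showed that the reduction is much larger when one coded transmission can serve many users at once. Their scheme is optimal under uncoded placement when there are at least as many files as users~\cite{WTP, YMA}. It does, however, ask every user to store a part of every file, including files that the user may never want.

\subsection{Selfish Coded Caching and Its Converse Bounds}

Several works have studied users with different interests. The work in~\cite{WP} compared schemes for groups of users with common and group-specific files, while the work in~\cite{CW} found two-user instances in which it is strictly suboptimal to cache selfishly, i.e., only from one's own file demand set (FDS). Brunero and Elia~\cite{BE, BElong} then introduced a symmetric FDS structure for any number of users and proved the converse that is our subject.

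Theirs is the only proof of this converse that we know of. It sums the acyclic index coding bound~\cite{Arb, WTP} over a family of circular demands and over the circular shifts of an ordering of the users. To evaluate the sum, it uses a lemma on circular shifts, enumerates the demands according to the distance between the requesting user and the farthest user caching a given subfile, and reduces the resulting binomial sum with the hockey-stick identity. A convexity lemma then bounds the value of a linear program. The conference paper~\cite{BE} defers both lemmas and the binomial reduction to~\cite{BElong}.

Short arguments are available for the unselfish problem. The work in~\cite{YMA} decodes the requested files one after another and averages, bit by bit, over relabelings of the users and files. The work in~\cite{KNL} charges $1/(t+1)$ for each missing bit that is cached by $t$ other users, and the same weight appears in~\cite{BEhet} for the model of~\cite{WP}. This weight alone is too small for the selfish converse, because it allows the full coding gain $t+1$, which is what the converse rules out.

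\subsection{Main Contributions}

First, we give a short proof of the converse in~\cite{BE} for the symmetric FDS structure under uncoded and selfish placement. We keep the circular demands of~\cite{BE} and, for $\alpha < K$, we average the same inequalities. The new step is to evaluate the average \emph{one position of the ordering at a time}, rather than one subfile at a time. The contribution of a position depends only on how many users up to that position are interested in the file requested there, and these numbers are always
\begin{equation}\label{eq:pattern}
  \underbrace{1, \dots, 1}_{K-\alpha}, \ 1, 2, \dots, \alpha .
\end{equation}
The bound then follows from two elementary probabilities, in a form whose convexity is evident. This removes the circular shift lemma, the enumeration by distance, the binomial sums and the convexity lemma. The argument also covers $\alpha \in \{1, K\}$, which~\cite{BE} treats apart.

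The other ingredients are known. Lemma~\ref{lem:decode} is the acyclic bound of~\cite{Arb, WTP} in the sequential form of~\cite{YMA}, and we include its proof. The bit-by-bit averaging follows~\cite{YMA}. The probability $1/(t+1)$ is obtained as in the random-order proof of the Caro--Wei bound~\cite{AS}.

Secondly, and independently of that proof, we give a linear scheme that attains the bound in the worst case over all demands. Matching schemes were given in~\cite{BElong} for certain classes of demands.

\subsection{Paper Outline}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the converse. The entire proof is in Section~\ref{sec:proof}. Section~\ref{sec:example} illustrates it, Section~\ref{sec:tight} establishes tightness, and Section~\ref{sec:conclusions} closes the paper.

\subsection{Notation}

We write $[n] \coloneqq \{1, \dots, n\}$ and $[0:n] \coloneqq \{0, \dots, n\}$. Calligraphic letters are sets and bold letters are vectors. By convention, $\binom{n}{k} = 0$ for $k > n$.

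\section{System Model}\label{sec:model}

The model is that of~\cite{BE}. A server holds $N$ files, each an arbitrary string of $B$ bits, and reaches $K$ users over a noiseless broadcast link. Each user can store $MB$ bits.

\begin{definition}[The Symmetric $(K, \alpha, F)$ FDS Structure]
Let $\alpha \in [K]$ and let $F$ be a positive integer. For every $\mathcal{S} \subseteq [K]$ of size $\alpha$, the library contains $F$ files $W_{1, \mathcal{S}}, \dots, W_{F, \mathcal{S}}$, and the users \emph{interested} in them are those in $\mathcal{S}$. The FDS of a user consists of the files in which it is interested.
\end{definition}

Thus $N = F\binom{K}{\alpha}$, and each FDS has $\alpha N/K$ files. As in~\cite{BE}, we assume $N \geq K$. This is automatic unless $\alpha = K$, where it means $F \geq K$.

\begin{definition}[Uncoded and Selfish Cache Placement]
In an \emph{uncoded} placement, each user stores the library bits at a fixed set of at most $MB$ positions. The placement is \emph{selfish} if all these positions lie in files of that user's FDS.
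\end{definition}

After the placement, each user $k$ requests a file $W_{f_k, \mathcal{D}_k}$ with $k \in \mathcal{D}_k$, and the demand becomes known to all. A scheme has worst-case load $R$ if, for every demand and every content of the library, a broadcast of $RB$ bits lets each user recover its file with the help of its cache. We write $R^\star_{\textnormal{u}, \textnormal{s}}(M)$ for the infimum of $R$ over all file sizes and all schemes with uncoded and selfish placement. Since this load is zero once a whole FDS fits in a cache, we take $0 \leq M \leq \alpha N/K$.

\section{Main Results}\label{sec:results}

The following is the main theorem of~\cite{BE}.

\begin{theorem}[Brunero and Elia]\label{thm:main}
For the symmetric $(K, \alpha, F)$ FDS structure with $N \geq K$, and for $0 \leq M \leq \alpha N/K$, the optimal worst-case load under uncoded and selfish placement satisfies $R^\star_{\textnormal{u}, \textnormal{s}}(M) \geq R_{\textnormal{LB}}(M)$, where $R_{\textnormal{LB}}$ linearly interpolates the points
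\begin{equation}\label{eq:corners}
  \left( t\frac{N}{K}, \ \frac{\binom{\alpha}{t+1} + (K-\alpha)\binom{\alpha-1}{t}}{\binom{\alpha}{t}} \right), \quad t \in [0:\alpha].
\end{equation}
With $\gamma \coloneqq M/N$ and $\gamma_\alpha \coloneqq K\gamma/\alpha$, we have
\begin{equation}\label{eq:closed}
  R_{\textnormal{LB}}(M) \geq \frac{K(1-\gamma_\alpha)}{K\gamma+1}\Big[(K-\alpha)\gamma + 1\Big],
\end{equation}
with equality at the points~\eqref{eq:corners}.
\end{theorem}

Since $\binom{\alpha}{t+1}/\binom{\alpha}{t} = \frac{\alpha-t}{t+1}$ and $\binom{\alpha-1}{t}/\binom{\alpha}{t} = 1 - \frac{t}{\alpha}$, the load in~\eqref{eq:corners} equals $g(t)$, where
\begin{equation}\label{eq:g}
  g(x) \coloneqq (K-\alpha)\left(1 - \frac{x}{\alpha}\right) + \frac{\alpha - x}{x+1}.
\end{equation}
Our proof produces the two terms of $g$ directly. This form also shortens the comparison made in~\cite{BE} with the unselfish load $R_{\textnormal{MAN}}(t) = (K-t)/(t+1)$.

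\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $2 \leq \alpha \leq K-1$ and $t \in [0:\alpha-1]$. Then $R^\star_{\textnormal{u}, \textnormal{s}}(tN/K) \geq R_{\textnormal{MAN}}(t)$, and the inequality is strict for $1 \leq t \leq \alpha-2$.
\end{corollary}
\begin{proof}
From~\eqref{eq:g},
\[
  g(t) - \frac{K-t}{t+1} = \frac{(K-\alpha)\,t\,(\alpha-1-t)}{\alpha(t+1)}. \qedhere
\]
\end{proof}

\subsection{Main Proof}\label{sec:proof}

Fix a scheme with uncoded and selfish placement and with worst-case load $R$.

\subsubsection{Bounding the Load for One Demand}

We start from the standard decoding bound.

\begin{lemma}\label{lem:decode}
Let $u_1, \dots, u_K$ be an ordering of the users, and let them request distinct files $V_1, \dots, V_K$, respectively. If $n_i$ bits of $V_i$ are cached by none of $u_1, \dots, u_i$, then $RB \geq n_1 + \dots + n_K$.
\end{lemma}
\begin{proof}
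Let these $n_1 + \dots + n_K$ bits vary freely, and set all other library bits to zero. Every free bit in the cache of $u_i$ belongs to one of $V_1, \dots, V_{i-1}$. Hence these files determine the cache of $u_i$ and, together with the broadcast, they determine $V_i$. By induction on $i$, the broadcast alone determines all the free bits, so it takes $2^{n_1 + \dots + n_K}$ different values.
\end{proof}

\subsubsection{Averaging One Position at a Time}

Pick a library bit uniformly at random, and put the $\alpha$ users interested in its file in a uniformly random queue. Let $\tau$ be the number of users that cache the bit. By selfishness, all of them are in the queue. Let $L$ be the number of users standing ahead of the first of them, with $L = \alpha$ if $\tau = 0$. Thus, for $j \in [\alpha]$, $\Pr[L \geq j]$ is the probability that a random bit is cached by none of $j$ random distinct users interested in it.

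Now let $\bm{u} = (u_1, \dots, u_K)$ be a uniformly random ordering of all users, with subscripts read modulo $K$. User $u_i$ requests the file $V_i = W_{f_{u_i}, \mathcal{D}_{u_i}}$, where
\[
  \mathcal{D}_{u_i} = \{u_i, u_{i+1}, \dots, u_{i+\alpha-1}\}.
\]
The indices $f_1, \dots, f_K$ are drawn uniformly from $[F]$, independently of $\bm{u}$, with replacement if $\alpha < K$ and without replacement if $\alpha = K$. The requested files are distinct: in the first case the $K$ cyclic intervals $\mathcal{D}_{u_i}$ differ, and in the second case the indices differ.

Fix a position $i$. Among $u_1, \dots, u_i$, only the members of $\mathcal{D}_{u_i}$ can cache bits of $V_i$. These are $u_i$ and, if the interval wraps around, $u_1, \dots, u_{i+\alpha-1-K}$. Their number is
\[
  j_i = \max\{1, \ i - (K-\alpha)\}.
\]
Since $(u_i, \dots, u_{i+\alpha-1})$ is a uniformly random sequence of $\alpha$ distinct users, the file $V_i$ is uniform over the library. The above $j_i$ users occupy fixed places in this sequence, so, given $V_i$, they form a uniformly random $j_i$-subset of the users interested in $V_i$. Therefore $\mathbb{E}[n_i] = B \Pr[L \geq j_i]$.

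The sequence $j_1, \dots, j_K$ is the one in~\eqref{eq:pattern}. Taking expectations in Lemma~\ref{lem:decode} thus gives
\begin{align}
  R & \geq (K-\alpha)\Pr[L \geq 1] + \sum_{j=1}^{\alpha} \Pr[L \geq j] \notag \\
    & = (K-\alpha)\Pr[L \geq 1] + \mathbb{E}[L]. \label{eq:key}
\end{align}

\subsubsection{Evaluating the Average}

Condition on the chosen bit. The head of the queue lacks it with probability $1 - \tau/\alpha$. Each of the $\alpha - \tau$ users in the queue who lack it stands ahead of all $\tau$ users who cache it with probability $1/(\tau+1)$, so $L$ has conditional mean $(\alpha-\tau)/(\tau+1)$. Hence~\eqref{eq:key} reads $R \geq \mathbb{E}[g(\tau)]$.

Because $\frac{\alpha-x}{x+1} = \frac{\alpha+1}{x+1} - 1$, the function $g$ is convex and decreasing on $[0, \alpha]$, and so is its linear interpolation $\bar{g}$ at the integers. The caches hold at most $KMB$ bits in total, so $\mathbb{E}[\tau] \leq KM/N$. As $\tau$ is an integer, Jensen's inequality gives
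\[
  R \geq \mathbb{E}[\bar{g}(\tau)] \geq \bar{g}(\mathbb{E}[\tau]) \geq \bar{g}(KM/N) = R_{\textnormal{LB}}(M).
\]
Finally, the right-hand side of~\eqref{eq:closed} is $g(K\gamma)$ over a common denominator, and $\bar{g} \geq g$ with equality at the integers. This proves Theorem~\ref{thm:main}. \qed

\subsection{An Example for the Converse Bound}\label{sec:example}

For comparison with~\cite{BE}, take the $(4, 3, 1)$ structure, and write $W_{123}$ for $W_{1, \{1,2,3\}}$ and so on. For $\bm{u} = (1, 2, 3, 4)$, Lemma~\ref{lem:decode} counts the following bits.
\begin{center}
\begin{tabular}{cccc}
  \hline
  $i$ & File $V_i$ & Bits not cached by & $j_i$ \\
  \hline
  $1$ & $W_{123}$ & user $1$ & $1$ \\
  $2$ & $W_{234}$ & user $2$ & $1$ \\
  $3$ & $W_{134}$ & users $1, 3$ & $2$ \\
  $4$ & $W_{124}$ & users $1, 2, 4$ & $3$ \\
  \hline
\end{tabular}
\end{center}
User~$1$ is absent from the second row because it is selfish and holds no part of $W_{234}$. Any other ordering only relabels the users and leaves the last column unchanged, so
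\[
  R \geq 2\Pr[L \geq 1] + \Pr[L \geq 2] + \Pr[L \geq 3].
\]
For a bit cached by one user, the three probabilities are $2/3$, $1/3$ and $0$, which gives $5/3$. Bits cached by zero, two and three users give $4$, $2/3$ and $0$. The corner points are therefore $(0, 4)$, $(1, 5/3)$, $(2, 2/3)$ and $(3, 0)$.

\subsection{Tightness of the Converse Bound}\label{sec:tight}

This subsection plays no role in the proof of Theorem~\ref{thm:main}. The placement below is that of~\cite{BElong}. The delivery draws on the exterior algebra behind determinant codes for distributed storage~\cite{EM, DLW} and behind Kalai's hyperconnectivity~\cite{Kalai}.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, we have $R^\star_{\textnormal{u}, \textnormal{s}}(M) = R_{\textnormal{LB}}(M)$.
\end{proposition}
\begin{proof}
By memory sharing, it suffices to achieve the points~\eqref{eq:corners}, and $t = \alpha$ is trivial. Let $t < \alpha$ and let $q \geq \max\{K, 2\}$ be a power of two. Split each file $W_{f, \mathcal{S}}$ into $\binom{\alpha}{t}$ symbols $W_{f, \mathcal{S}, \mathcal{T}} \in \mathbb{F}_q$, one for each $t$-subset $\mathcal{T} \subseteq \mathcal{S}$, and store $W_{f, \mathcal{S}, \mathcal{T}}$ at the users in $\mathcal{T}$. Each user stores a fraction $t/\alpha$ of its FDS, so $M = tN/K$.

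Choose Vandermonde vectors $\bm{v}_1, \dots, \bm{v}_K \in \mathbb{F}_q^{\alpha-1}$, any $\alpha-1$ of which form a basis. Let $P$ be the linear map that sends the standard basis vector $\bm{e}_k$ of $\mathbb{F}_q^K$ to $\bm{v}_k$, so that $\dim \ker P = K-\alpha+1$. We work in the exterior algebras of these two spaces, where no signs arise because the characteristic is two. Recall that the products of $r$ distinct vectors from any basis form a basis of the $r$-th exterior power. The map $P$ extends to an algebra homomorphism. Let $\partial_j$ be the derivation with $\partial_j \bm{e}_j = 1$ and $\partial_j \bm{e}_k = 0$ for $k \neq j$. Write $\bm{e}_{\mathcal{T}} \coloneqq \bigwedge_{k \in \mathcal{T}} \bm{e}_k$ and $\bm{v}_{\mathcal{T}} \coloneqq P\bm{e}_{\mathcal{T}}$.

Given any demand, the server forms
\begin{equation}\label{eq:omega}
  \omega = \sum_{k \in [K]} \ \sum_{\substack{\mathcal{T} \subseteq \mathcal{D}_k \setminus \{k\} \\ |\mathcal{T}| = t}} W_{f_k, \mathcal{D}_k, \mathcal{T}} \ \bm{e}_k \wedge \bm{e}_{\mathcal{T}}.
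\end{equation}
Fix a basis of $\mathbb{F}_q^K$ that contains a basis of $\ker P$. The server expands $\omega$ in products of $t+1$ distinct vectors of this basis, and sends the coefficients of the products with at most one factor in $\ker P$. The number of symbols sent is
\begin{multline*}
  \binom{\alpha-1}{t+1} + (K-\alpha+1)\binom{\alpha-1}{t} \\
  = \binom{\alpha}{t+1} + (K-\alpha)\binom{\alpha-1}{t},
\end{multline*}
which gives the load in~\eqref{eq:corners}.

Each omitted product has at least two factors in $\ker P$. Since $\partial_j$ replaces one factor at a time by a scalar, $P\partial_j$ maps such a product to zero. User $j$ can therefore compute $P\partial_j\omega$ from the broadcast. A term of~\eqref{eq:omega} with $k \neq j$ survives $\partial_j$ only if $j \in \mathcal{T}$, in which case user $j$ has its coefficient in cache. After subtracting these terms, the user is left with
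\[
  \sum_{\mathcal{T} \subseteq \mathcal{D}_j \setminus \{j\}, \ |\mathcal{T}| = t} W_{f_j, \mathcal{D}_j, \mathcal{T}} \ \bm{v}_{\mathcal{T}}.
\]
The $\alpha-1$ vectors $\bm{v}_k$ with $k \in \mathcal{D}_j \setminus \{j\}$ form a basis, so these $\bm{v}_{\mathcal{T}}$ are linearly independent. Hence user $j$ recovers all its missing symbols.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We proved the Brunero--Elia converse, for the symmetric FDS structure with $N \geq K$ and with uncoded and selfish placement, from one decoding inequality and one random ordering of the users. The proof explains the two terms of the bound: $K-\alpha$ users are charged as if they had no coding gain, and the other $\alpha$ are charged as in a MAN system of their own. A separate construction shows that the bound is the exact worst-case load in this setting. The converse argument relies on uncoded placement and makes no claim about selfish users whose caches are coded.

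\begin{thebibliography}{99}

\bibitem{MAN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{WTP}
K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp.~1318--1332, 2020.

\bibitem{YMA}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1281--1296, 2018.

\bibitem{WP}
S.~Wang and B.~Peleato, ``Coded caching with heterogeneous user profiles,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2019, pp.~2619--2623.

\bibitem{CW}
C.-H. Chang and C.-C. Wang, ``Coded caching with heterogeneous file demand sets --- the insufficiency of selfish coded caching,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2019.

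\bibitem{BE}
F.~Brunero and P.~Elia, ``Coded caching does not generally benefit from selfish caching,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2022, arXiv:2202.03032.

\bibitem{BElong}
F.~Brunero and P.~Elia, ``Unselfish coded caching can yield unbounded gains over selfish caching,'' \emph{IEEE Trans. Inf. Theory}, 2022, doi:~10.1109/TIT.2022.3195345. Preprint: arXiv:2109.04807.

\bibitem{Arb}
F.~Arbabjolfaei, B.~Bandemer, Y.-H. Kim, E.~\c{S}a\c{s}o\u{g}lu, and L.~Wang, ``On the capacity region for index coding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2013.

\bibitem{KNL}
P.~Krishnan, L.~Natarajan, and V.~Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459, 2020.

\bibitem{BEhet}
F.~Brunero and P.~Elia, ``On the optimality of coded caching with heterogeneous user profiles,'' arXiv:2210.06066, 2022.

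\bibitem{AS}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th~ed. Wiley, 2016.

\bibitem{EM}
M.~Elyasi and S.~Mohajer, ``Determinant codes with helper-independent repair for single and multiple failures,'' arXiv:1812.01142, 2018.

\bibitem{DLW}
I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' arXiv:2006.08911, 2020.

\bibitem{Kalai}
G.~Kalai, ``Hyperconnectivity of graphs,'' \emph{Graphs Combin.}, vol.~1, pp.~65--79, 1985.

\end{thebibliography}

\end{document}
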